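# Fine-grained Rademacher Complexity of Inductive Matrix Completion: Localising the Spectral Norm at Every Rank

Claude

*Autonomous unpublished manuscript*

## Abstract

The Rademacher complexity of inductive matrix completion with a nuclear norm constraint is, up to scaling, the expected spectral norm of a series $\sum_o\varepsilon_oA_o$. The coefficients have rank one, or rank at most $k$ when each observation aggregates $k$ entries. We prove a two-sided estimate for every Rademacher or Gaussian series with coefficients of rank at most $k$, with constants independent of $k$ and of the dimensions. The expected norm is comparable to the largest expected norm on a *fixed* subspace of dimension $k^2$, plus a term built from scalar marginals. The dimension $k^2$ cannot be lowered to $k^{o(1)}$.

For sums of independent, centred, finitely valued rank-one matrices of size at most $d$, we also identify the leading constant. Let $\sigma$ be the matrix standard deviation, $w$ the weak standard deviation and $L$ a bound on the summands. If $w\sqrt{\log(ed)}+L\log(ed)=o(\sigma)$, the expected norm is asymptotic to the value of an explicit semidefinite program.

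## 1 Introduction

Inductive matrix completion (IMC) predicts entry $(i,j)$ by $x_i^\top My_j$, where $x_i\in\mathbb R^{d_1}$ and $y_j\in\mathbb R^{d_2}$ are known side information vectors. More generally, observation $o$ measures $\langle A_o,M\rangle$. A single entry corresponds to $A_o=x_iy_j^\top$, and the total of $k$ entries corresponds to a matrix of rank at most $k$. By duality, the class $\mathcal F_{\mathcal M}=\{M:\|M\|_*\le\mathcal M\}$ has empirical Rademacher complexity

$$\widehat{\mathfrak R}(\mathcal F_{\mathcal M})=\frac{\mathcal M}{N}\,\mathbb E\|S\|,\qquad S=\sum_{o=1}^N\varepsilon_oA_o. \tag{1}$$

Without side information, single-entry observations make the entries of $S$ independent, and Latała's inequality [2] applies. Ledent, Alves, Lei and Kloft [1] point out that this tool is unavailable in the inductive case. They use the matrix Bernstein inequality instead, which costs a factor $\sqrt{\log d}$, and they ask when that factor can be removed.

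Behind their question lies a general one: what determines the norm of a matrix series when its entries are dependent in every basis? We show that non-commutative effects are confined to a dimension governed by the *rank of the coefficients*. Beyond that dimension, only scalar fluctuations matter. Our contributions are as follows.

1. We show that moments of order $\log k$, together with scalar marginals, determine the $L^p$ norm of $\|S\|$ for $p\ge\log(ed)$ up to universal constants (Theorem 3.1). The usual moment method needs order $\log d$.
2. We prove a dimension-free, two-sided estimate of $\mathbb E\|S\|$ whose constants do not depend on $k$ (Theorem 3.2).
3. For rank-one sums with small weak variance and small summands, we compute $\mathbb E\|S\|$ up to a factor $1+o(1)$ (Theorem 3.5). In that regime this gives the exact asymptotic Rademacher complexity of IMC.

## 2 Related work

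The parameters $\sigma$, $v$ and $w$ are defined in Section 3.

**Independent entries.** For Gaussian entries, Bandeira and van Handel [3] proved $\mathbb E\|S\|\lesssim\sigma+w\sqrt{\log d}$. Latała, van Handel and Youssef [4] found the two-sided dimension-free estimate. Its Rademacher analogue was conjectured in [5]. It was recently proved by Fang and extended to entries with regular moments by Meller (see [6]). These results concern coefficients $e_ie_j^\top$.

**General coefficients.** Classical matrix concentration gives $\sigma\sqrt{\log d}$ [7]. The bound $\sigma+w\sqrt{\log d}$ was conjectured for all Gaussian series [8] and disproved in [9]. Following [10], the works [9, 11, 12] compare $S$ with a free model when $v$ is smaller than $\sigma$ by a power of $\log d$. In IMC, $v$ can equal $\sigma$. This happens, for instance, when the observed pairs satisfy $x=y$ and $x$ is an isotropic unit vector. Our three theorems make no assumption on $v$.

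**Techniques.** Splitting a random series into creation and annihilation parts is classical. Bandeira, Kunisky, Nizić-Nikolac, Pesenti and Wang [13] develop it into a method for matrix concentration. Our additions are two leave-one-out inequalities (Lemmas A.2 and D.1) and the decoupling argument of Proposition A.1.

The doubly exponential blocks of Section B follow [4], and we choose them by removing high-variance directions, in the spirit of [1]. The semidefinite program is Lehner's formula [14]. The objective in Lemma D.1 is a form of the hedged likelihood of [15].

## 3 Main results

**Notation.** We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the spectral norm, and we set $d=\max(d_1,d_2)$ and $\|S\|_{(p)}=(\mathbb E\|S\|^p)^{1/p}$. The symbols $\lesssim$ and $\asymp$ hide universal constants. The letters $P,Q$ denote deterministic orthogonal projections, and $P^\perp=I-P$. For a centred random matrix $S$, set

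$$\sigma_1^2=\|\mathbb ESS^\top\|,\quad \sigma_2^2=\|\mathbb ES^\top S\|,\quad\sigma=\max(\sigma_1,\sigma_2),$$

$$w^2=\sup_{|u|=|u'|=1}\mathbb E(u^\top Su')^2,\qquad v^2=\sup_{\|M\|_{\rm Fr}=1}\mathbb E\langle S,M\rangle^2 .$$

### 3.1 Localisation

Let $S=\sum_o\varepsilon_oA_o$, where the $\varepsilon_o$ are independent signs and the $A_o\in\mathbb R^{d_1\times d_2}$ are fixed matrices of rank at most $k$, with $1\le k\le d$. For real $p,D\ge1$ and integer $n\ge1$, define

$$\rho_p(S)=\sup_{b\in\mathcal B_p}\Big\|\sum_ob_oA_o\Big\|,\qquad \mathcal B_p=\{b:\|b\|_\infty\le1,\ |b|\le\sqrt p\},$$

$$\Lambda_D=\max_{\operatorname{rank}P,\ \operatorname{rank}Q\le D}\max\big(\mathbb E\|PS\|,\ \mathbb E\|SQ\|\big),$$

$$\mu_n=\max\big(\|\mathbb E(SS^\top)^n\|,\ \|\mathbb E(S^\top S)^n\|\big)^{1/2n}.$$

By Lemma E.1, $\rho_p=\rho_p(S)$ is comparable to the largest $L^p$ norm of a scalar marginal $u^\top Su'$. It satisfies $\rho_p\le w\sqrt p$.

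**Theorem 3.1.** *Let $n=\lceil\log(ek)\rceil$. For every $p\ge\log(ed)$,*

$$\|S\|_{(p)}\asymp\Lambda_{k\log(ek)}+\rho_p\asymp\mu_n+\rho_p .$$

For the expectation itself, a large scalar deviation matters only if many directions can produce it. This is measured by

$$\Theta=\max_{n\in\mathbb N}\ \min_{\operatorname{rank}P,\ \operatorname{rank}Q\le kn}\ \rho_{\log(en)}(P^\perp SQ^\perp).$$

The minimum vanishes for $n\ge d$, so $\Theta\le w\sqrt{\log(ed)}$.

**Theorem 3.2.** *For every Rademacher series with coefficients of rank at most $k$,*

$$\mathbb E\|S\|\asymp\Lambda_{k^2}+\Theta .$$

**Remark (Gaussian series).** Both theorems hold for Gaussian series, with $\rho_p=w\sqrt p$. To see this, replace each $A_o$ by $m$ copies of $A_o/\sqrt m$. Then $\rho_p=w\sqrt p$ for $m\ge p$, and likewise for every compression. The other quantities converge as $m\to\infty$, by the central limit theorem and compactness of the set of projections.

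**Remark (other distributions).** Let $Z_o$ be arbitrary independent centred matrices of rank at most $k$. Symmetrisation gives $\mathbb E\|\sum_oZ_o\|\asymp\mathbb E[\Lambda_{k^2}+\Theta]$, where both quantities are computed with the coefficients $A_o=Z_o$.

Any inequality available on small subspaces now transfers to $S$. The next result gives examples.

**Proposition 3.3.** *Under the assumptions of Theorem 3.2,*

$$\sigma+\Theta\ \lesssim\ \mathbb E\|S\|\ \lesssim\ \sigma+\min(\sigma,v)\sqrt{\log(ek)}+\Theta .$$

*If $p\ge\max(\log(ed),\,k\log(ek))$, then $\|S\|_{(p)}\asymp\sigma+\rho_p$.*

For single-entry observations, (1) therefore gives $\widehat{\mathfrak R}(\mathcal F_{\mathcal M})\asymp\mathcal M(\sigma+\Theta)/N$. The logarithm can be removed from the empirical Rademacher complexity exactly when $\Theta\lesssim\sigma$.

For growing $k$, the local dimension has to be polynomial in $k$.

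**Proposition 3.4.** *For each $k=4^m$ with $m\ge1$, there is a Rademacher series with $d=k$ such that*

$$\mathbb E\|S\|\gtrsim\sigma\sqrt{\log k}\qquad\text{and}\qquad\Lambda_D+\rho_{\log(ed)}\lesssim\sigma\sqrt{\log(eD)}\quad\text{for all }D\ge1 .$$

*Hence neither theorem holds with subspaces of dimension $k^{o(1)}$.*

### 3.2 The leading constant for rank-one sums

Now let $S=\sum_oZ_o$, where the $Z_o$ are independent, centred and finitely valued, with rank at most one and $\|Z_o\|\le L$. Assume $\sigma>0$. Put $\Phi_1(V)=\mathbb ESVS^\top$ and $\Phi_2(U)=\mathbb ES^\top US$, and define

$$\mathfrak f=\inf_{U,V\succ0}\ \max\big(\|U^{-1}+\Phi_1(V)\|,\ \|V^{-1}+\Phi_2(U)\|\big). \tag{2}$$

Schur complements turn (2) into a semidefinite program. The choice $U=I/\sigma_2$, $V=I/\sigma_1$ gives $\mathfrak f\le\sigma_1+\sigma_2$. Any pair with objective value $z$ satisfies $U,V\succeq I/z$, so $z\ge\sigma^2/z$. Hence $\mathfrak f\ge\sigma$.

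**Theorem 3.5.** *Under these assumptions, the following hold.*

*(a) For every integer $p\ge1$ and every $\eta>0$,*

$$\|S\|_{(2p)}\le d^{1/2p}\Big[(1+\eta)^2\mathfrak f+\frac{pw^2}{\eta^2\mathfrak f}+pL\Big].$$

*(b) Along any sequence of such sums with $w+L=o(\sigma)$, we have $\mathbb E\|S\|\ge(1-o(1))\mathfrak f$.*

*In particular, $\mathbb E\|S\|=(1+o(1))\mathfrak f$ whenever $w\sqrt{\log(ed)}+L\log(ed)=o(\sigma)$.*

To apply this to IMC, draw $N$ entries independently from an arbitrary distribution on a finite matrix. Let $(x,y)$ be the side information of one draw, and assume $|x|\le\mathbf x$ and $|y|\le\mathbf y$. Write $\bar\sigma,\bar w,\bar{\mathfrak f}$ for the parameters of the single term $\varepsilon xy^\top$. For example,

$$\bar w^2=\sup_{|u|=|u'|=1}\mathbb E\langle u,x\rangle^2\langle u',y\rangle^2 .$$

**Corollary 3.6.** *In this sampling model,*

$$\mathbb E\widehat{\mathfrak R}(\mathcal F_{\mathcal M})\lesssim\mathcal M\Big[\frac{\bar\sigma+\bar w\sqrt{\log(ed)}}{\sqrt N}+\frac{\mathbf{xy}\log(ed)}N\Big].$$

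*If $\bar w\sqrt{\log(ed)}+\mathbf{xy}\log(ed)/\sqrt N=o(\bar\sigma)$, then*

$$\mathbb E\widehat{\mathfrak R}(\mathcal F_{\mathcal M})=(1+o(1))\,\frac{\mathcal M\,\bar{\mathfrak f}}{\sqrt N}.$$

The corresponding leading term in [1, equation (B.3)] is of order $\mathcal M\bar\sigma\sqrt{\log(d)/N}$.

## A Proof of Theorem 3.1

**Preliminary discussion.** Applying $S^\top$ and $S$ alternately, $p$ times in all, to a fixed vector produces a polynomial of degree at most $p$ in the signs. Each of its monomials involves at most $p$ coefficients, whose ranges span at most $kp$ dimensions. We reveal a random half of the indices of the monomial and use them to select a subspace.

Inside that subspace, the unrevealed terms form a series on a fixed space of dimension at most $kp$. Outside it, a leave-one-out inequality lets us treat their ranges as orthogonal. This gives the following dimension-free estimate.

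**Proposition A.1.** *For every integer $p\ge1$, we have $\mu_p\lesssim\Lambda_{kp}+\rho_p$.*

We first record some elementary facts. For $t\ge1$, rescaling $b$ gives $\rho_{tp}\le\sqrt t\,\rho_p$, and splitting a projection gives $\Lambda_{tD}\lesssim t\Lambda_D$. Neither quantity increases when $S$ is multiplied on either side by a contraction. Kahane's inequality gives $\sigma\lesssim\Lambda_1$.

If $u$ is a unit vector in the range of $P$, then

$$(u^\top SS^\top u)^n\le u^\top(SS^\top)^nu\le\operatorname{Tr}\big(P(SS^\top)^nP\big).$$

Taking the supremum over $u$, and arguing likewise for $S^\top$, we obtain

$$\Lambda_D\le D^{1/2n}\mu_n,\qquad \|S\|_{(2n)}\le d^{1/2n}\mu_n . \tag{A.1}$$

Write a vector-valued function of the signs as $\psi=\sum_{E\subseteq[N]}\psi_E\prod_{o\in E}\varepsilon_o$. Then $\|\psi\|_2^2:=\mathbb E|\psi|^2=\sum_E|\psi_E|^2$. Define the creation operator

$$(\mathcal C\psi)_F=\sum_{o\in F}A_o\psi_{F\setminus o},$$

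and let $\widetilde{\mathcal C}$ be the same operator for the coefficients $A_o^\top$. Multiplication by $S$ equals $\mathcal C+\widetilde{\mathcal C}^*$, and multiplication by $S^\top$ is its adjoint.

Let $c_p$ be the larger of the norms of $\mathcal C$ and $\widetilde{\mathcal C}$ on polynomials of degree at most $p-1$. Applying $p$ alternating factors to a constant unit vector gives

$$\mu_p\le2c_p. \tag{A.2}$$

Both operators raise the degree by exactly one. It therefore suffices to bound them on homogeneous polynomials.

We need three lemmas. Let $\Pi_o$ be the projection onto the range of $A_o$, and set

$$\Sigma_E=\sum_{o\in E}\Pi_o,\qquad R_E=(I+\Sigma_E)^{-1}.$$

**Lemma A.2.** *For every $E\subseteq[N]$, we have $\sum_{o\in E}R_{E\setminus o}\Pi_oR_{E\setminus o}\preceq I$.*

*Proof.* Write $\Pi_o=WW^\top$ with $W^\top W=I$. The resolvent identity gives

$$R_{E\setminus o}W=R_EW\,(I+W^\top R_{E\setminus o}W).$$

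The last factor has norm at most $2$, so $R_{E\setminus o}\Pi_oR_{E\setminus o}\preceq4R_E\Pi_oR_E$. The right-hand sides sum to $4\Sigma_E(I+\Sigma_E)^{-2}\preceq I$. □

**Lemma A.3.** *If $\psi$ has degree at most $p$ and $\zeta\ge0$ is any function of the signs, then $\mathbb E\zeta^2|\psi|^2\le3\|\zeta\|_{L^{4p}}^2\|\psi\|_2^2$.*

*Proof.* Normalise so that $\|\psi\|_2=1$. Jensen's inequality for the density $|\psi|^2$, followed by Cauchy–Schwarz, gives

$$\mathbb E\zeta^2|\psi|^2\le(\mathbb E\zeta^{2p}|\psi|^2)^{1/p}\le\|\zeta\|_{L^{4p}}^2(\mathbb E|\psi|^4)^{1/2p}.$$

The last factor is at most $3$ by Lemma E.2. □

**Lemma A.4.** *For every $D\ge1$, we have $\Lambda_D\lesssim\sigma+\rho_D$.*

*Proof.* The unit sphere of the range of $P$ has a $1/2$-net $\mathcal N$ with at most $5^D$ points. Hence

$$\mathbb E\|PS\|\le2\,\mathbb E\max_{u\in\mathcal N}|S^\top u|\le10\max_{u\in\mathcal N}\big(\mathbb E|S^\top u|^D\big)^{1/D}\lesssim\sigma+\rho_D,$$

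where the last step uses Lemma E.1. The same argument applies to $SQ$. □

*Proof of Proposition A.1.* Let $\psi$ be homogeneous of degree $j\le p-1$. Let $J$ be a uniformly random subset of $[N]$, and define

$$h^J_F=\sum_{o\in F\setminus J}A_o\psi_{F\setminus o},\qquad\alpha^J_F=R_{F\cap J}h_F^J,\qquad\gamma^J_F=(I-R_{F\cap J})h^J_F .$$

Then $\mathcal C\psi=2\,\mathbb E_J\alpha^J+2\,\mathbb E_J\gamma^J$. We bound the two terms separately.

*The first term.* Fix $F$ and a unit vector $u$. Since $A_o=\Pi_oA_o$, Cauchy–Schwarz gives

$$\langle u,\mathbb E_J\alpha^J_F\rangle^2\le\Big(\mathbb E_J\sum_{o\in F\setminus J}|\Pi_oR_{F\cap J}u|^2\Big)\sum_{o\in F}|A_o\psi_{F\setminus o}|^2 .$$

Switching the membership of $o$ in $J$ preserves the law of $J$. The first factor therefore equals

$$\mathbb E_J\sum_{o\in F\cap J}|\Pi_oR_{(F\cap J)\setminus o}\,u|^2,$$

which is at most $1$ by Lemma A.2. Taking the supremum over $u$ and summing over $F$, we obtain

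$$\|\mathbb E_J\alpha^J\|_2^2\le\sum_E\sum_o|A_o\psi_E|^2\le\sigma^2\|\psi\|_2^2. \tag{A.3}$$

*The second term.* Fix $J$, and group the sets $F$ according to $T=F\cap J$. Only sets with $|T|\le j$ contribute. Put

$$S'=\sum_{o\notin J}\varepsilon_oA_o,\qquad\psi^T=\sum_{G\subseteq J^c}\psi_{T\cup G}\prod_{o\in G}\varepsilon_o .$$

The vectors $\gamma^J_{T\cup G}$, for $G\subseteq J^c$, are the coefficients of the part of degree $j-|T|+1$ of $(I-R_T)S'\psi^T$.

Let $P_T$ be the projection onto the range of $\Sigma_T$. It has rank at most $kp$ and does not depend on the signs. Moreover, $I-R_T=(I-R_T)P_T$ and $\|I-R_T\|\le1$. Lemma A.3 thus yields

$$\sum_{G\subseteq J^c}|\gamma^J_{T\cup G}|^2\le\mathbb E\|P_TS'\|^2|\psi^T|^2\le3\|P_TS'\|_{(4p)}^2\|\psi^T\|_2^2 .$$

Since $S'$ is a conditional expectation of $S$, Jensen's inequality and Lemma E.1 give

$$\|P_TS'\|_{(4p)}\le\|P_TS\|_{(4p)}\lesssim\Lambda_{kp}+\rho_p .$$

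Summing over $T$ and using $\sum_T\|\psi^T\|_2^2=\|\psi\|_2^2$, we get

$$\|\gamma^J\|_2\lesssim(\Lambda_{kp}+\rho_p)\|\psi\|_2\qquad\text{for every }J.$$

Together with (A.3) and $\sigma\lesssim\Lambda_1$, this bounds $\mathcal C$. The same proof bounds $\widetilde{\mathcal C}$, and (A.2) concludes. □

*Proof of Theorem 3.1.* Let $q=\lceil p\rceil$ and $q'=\lceil\log(ekq)\rceil$. As $k\le d$, we have $q'\lesssim q$. Applying (A.1) and Proposition A.1 twice gives

$$\|S\|_{(p)}\lesssim\mu_q\lesssim\Lambda_{kq}+\rho_p\lesssim\mu_{q'}+\rho_p\lesssim\Lambda_{kq'}+\rho_p .$$

There are two cases.

- If $q\le k^2$, then $q'\le3\log(ek)$, so $\Lambda_{kq'}\lesssim\Lambda_{k\log(ek)}$.
- If $q>k^2$, then $kq'\le\sqrt q\,(2+\frac32\log q)\le4q$. Lemma A.4 gives $\Lambda_{kq'}\lesssim\Lambda_1+\rho_p$.

In both cases, $\|S\|_{(p)}\lesssim\Lambda_{k\log(ek)}+\rho_p$.

Next, (A.1) with $n=\lceil\log(ek)\rceil$ gives $\Lambda_{k\log(ek)}\le\Lambda_{k^2}\le e\mu_n$.

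Finally, Lemma E.1 gives $\rho_p\lesssim\|S\|_{(p)}$. Since $2n\le4p$, it also gives

$$\mu_n\le\|S\|_{(2n)}\lesssim\mathbb E\|S\|+\rho_p\lesssim\|S\|_{(p)}.$$

The three expressions are therefore comparable. □

## B Proof of Theorem 3.2

**Preliminary discussion.** For the lower bound, we find many marginals that are far apart and apply Sudakov minoration. For the upper bound, we cut both spaces into blocks of rapidly increasing dimension. Theorem 3.1 handles the blocks near the diagonal, and a second moment computation handles the others.

### B.1 The lower bound

Clearly $\sigma\lesssim\Lambda_{k^2}\le\mathbb E\|S\|$. Fix $n$, set $q=\log(en)$, and let $\theta$ be the corresponding minimum in the definition of $\Theta$. We must show that $\theta\lesssim\mathbb E\|S\|$.

Since $\theta\le\sigma\sqrt q$, we may assume that $n$ is large enough to ensure $q\ge4$ and $n/q\ge e^{q/2}$. We may also assume that $\theta>2\sigma$.

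Choose successively unit vectors $u_j,u_j'$ and vectors $b^j\in\mathcal B_q$, for $j\le kn$, such that both $(u_j)$ and $(u'_j)$ are orthonormal and

$$u_j^\top B_ju_j'\ge\theta,\qquad\text{where }B_j=\sum_ob_o^jA_o .$$

This is possible by taking $P,Q$ in the definition of $\theta$ to project onto the vectors already chosen.

For any matrix $M$, the product $A_o^\top M$ has rank at most $k$. Therefore

$$\sum_o\langle A_o,M\rangle^2\le k\sum_o\|A_o^\top M\|_{\rm Fr}^2\le k\sigma^2\|M\|_{\rm Fr}^2,$$

and consequently $\|B_j\|_{\rm Fr}^2\le kq\sigma^2$. For each $j$, at most $4kq\sigma^2/\theta^2\le kq$ indices $l$ can thus satisfy $u_l^\top B_ju'_l\ge\theta/2$.

Select an index $j$, delete all these indices $l$ (which include $j$), and repeat. This selects at least $n/q\ge e^{q/2}$ indices.

Put $t^j=(u_j^\top A_ou'_j)_o$. If $j$ was selected before $l$, then $\langle b^j,t^j-t^l\rangle\ge\theta/2$. Since $b^j/\sqrt2\in\mathcal B_{q/2}$, Lemma E.1 gives

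$$\|\langle\varepsilon,t^j-t^l\rangle\|_{L^{q/2}}\gtrsim\theta .$$

As $|\langle\varepsilon,t^j\rangle|\le\|S\|$, Lemma E.3 yields $\mathbb E\|S\|\gtrsim\theta$.

### B.2 The upper bound

Let $(P^{(n)},Q^{(n)})$ attain the $n$th minimum in $\Theta$. Set $r_0=4k^2$ and $r_{j+1}=r_j^5$, and start from $(P_0,Q_0)=(P^{(k)},Q^{(k)})$. Define $Q_{j+1}$ as the projection onto the span of:

- the ranges of $Q_j$ and $Q^{(r_j)}$;
- the top $r_j^4$ eigenvectors of $\sum_oA_o^\top P_jA_o$, or all of them if there are fewer.

Define $P_{j+1}$ symmetrically. By induction, $P_j$ and $Q_j$ have rank at most $r_j$. Both equal the identity for large $j$.

The matrix $\sum_oA_o^\top P_jA_o$ has trace at most $r_j\sigma^2$. Its compression

$$W_j=Q_{j+1}^\perp\Big(\sum_oA_o^\top P_jA_o\Big)Q^\perp_{j+1}$$

therefore has spectral norm at most $\sigma^2r_j^{-3}$ and trace at most $r_j\sigma^2$. It follows that

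$$\sum_j\|W_j\|_{\rm Fr}\le\sigma^2\sum_jr_j^{-1}\le\sigma^2 . \tag{B.1}$$

Write $\Delta_j=P_j-P_{j-1}$ and $\Delta'_j=Q_j-Q_{j-1}$, where projections with negative index are zero. Then

$$S=T_{-1}+T_0+T_1+Y+Y', \tag{B.2}$$

where

$$T_s=\sum_j\Delta_jS\Delta'_{j+s},\qquad Y=\sum_j\Delta_jSQ_{j+1}^\perp,\qquad Y'=\sum_jP_{j+1}^\perp S\Delta'_j .$$

*Blocks near the diagonal.* We have $\|T_s\|=\max_j\|\Delta_jS\Delta'_{j+s}\|$. Fix $s$, and let $K_m$ be the block whose smaller index is $m$. The projections $P_0,Q_0$ have rank at most $k^2$, so $\mathbb E\|K_0\|\le\Lambda_{k^2}$.

For $m\ge1$, the block $K_m$ has both dimensions at most $r_{m+1}$. It is a compression of $(P^{(n)})^\perp S(Q^{(n)})^\perp$, where $n=k$ if $m=1$ and $n=r_{m-2}$ otherwise. In both cases $p_m:=\log(er_{m+1})\lesssim\log(en)$, so $\rho_{p_m}(K_m)\lesssim\Theta$.

Theorem 3.1 gives $\|K_m\|_{(p_m)}\le a$ for all $m\ge1$, where $a$ is a universal multiple of $\Lambda_{k^2}+\Theta$. Hence

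$$\mathbb E\max_{m\ge1}\|K_m\|\le ea+\sum_{m\ge1}\mathbb E\|K_m\|\mathbf 1_{\|K_m\|>ea}\le ea\Big(1+\sum_{m\ge1}e^{-p_m}\Big)\lesssim a .$$

*The remaining blocks.* Write $Y=\sum_o\varepsilon_oY_o$. The $\Delta_j$ are mutually orthogonal, so $\mathbb EY^\top Y\preceq\sum_jW_j$. By (B.1) and its symmetric counterpart,

$$\|\mathbb EY^\top Y\|_{\rm Fr}\le\sigma^2,\qquad\|\mathbb EY'Y'^\top\|_{\rm Fr}\le\sigma^2 .$$

The map $X\mapsto\|\mathbb EXX^\top\|^{1/2}$ is a seminorm. It is at most $\sigma$ on $S$ and on $Y'$. It is also at most $\sigma$ on each $T_s$, because $\mathbb ET_sT_s^\top$ is block diagonal. Thus (B.2) gives $\|\mathbb EYY^\top\|\le25\sigma^2$. Furthermore,

$$\mathbb E\|YY^\top-\mathbb EYY^\top\|_{\rm Fr}^2\le2\sum_{o,o'}\|Y_oY_{o'}^\top\|_{\rm Fr}^2=2\|\mathbb EY^\top Y\|_{\rm Fr}^2\le2\sigma^4 .$$

So $\mathbb E\|Y\|^2\le27\sigma^2$, and the same holds for $Y'$. Adding the five terms of (B.2) finishes the proof. □

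## C Proof of Propositions 3.3 and 3.4

We first prove that

$$\Lambda_D\lesssim\sigma+\min(\sigma,v)\sqrt{\log(eD)} . \tag{C.1}$$

This is a local bound of the kind studied in [7, 10, 13], and we include the argument for completeness.

Let $\psi$ be homogeneous of degree $j$. Cauchy–Schwarz gives $\|\mathcal C\psi\|_2^2\le(j+1)\sigma^2\|\psi\|_2^2$. Alternatively, we can expand the square and add some nonnegative diagonal terms:

$$\|\mathcal C\psi\|_2^2\le\sigma^2\|\psi\|_2^2+\sum_G\sum_{o,o'\notin G}\langle A_o\psi_{G\cup o'},A_{o'}\psi_{G\cup o}\rangle .$$

For fixed $G$, set $T_{abc}=\sum_{o\notin G}(A_o)_{ab}(\psi_{G\cup o})_c$. The inner sum equals

$$\sum_{a,b,c}T_{abc}T_{acb}\le\sum_{a,b,c}T_{abc}^2\le v^2\sum_{o\notin G}|\psi_{G\cup o}|^2 .$$

Hence $\|\mathcal C\psi\|_2^2\le(\sigma^2+jv^2)\|\psi\|_2^2$. Both estimates also hold for $\widetilde{\mathcal C}$. Now (A.1) and (A.2), at order $\lceil\log(eD)\rceil$, give (C.1).

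*Proof of Proposition 3.3.* The first statement follows from Theorem 3.2 and (C.1). The second follows from Theorem 3.1 and Lemma A.4. □

*Proof of Proposition 3.4.* We use the familiar quadratic fermion model. The Jordan–Wigner construction provides $2m$ anticommuting real symmetric involutions $\gamma_1,\dots,\gamma_m,\gamma'_1,\dots,\gamma'_m$ of size $4^m$. For $B\in\mathbb R^{m\times m}$, set

$$S(B)=\sum_{a,b}B_{ab}\gamma_a\gamma'_b .$$

The anticommutation relations are preserved by orthogonal changes of generators. The singular value decomposition of $B$ therefore gives $S(B)=\sum_as_a\tilde\gamma_a\tilde\gamma'_a$, where the $s_a$ are the singular values.

The products $\tilde\gamma_a\tilde\gamma_a'$ are antisymmetric, commute with each other, and square to $-I$. Conjugation by $\tilde\gamma_a$ changes the sign of the $a$th product only. All joint eigenvalue patterns in $\{\pm i\}^m$ thus occur, and $\|S(B)\|=\|B\|_*$.

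Let $B$ have independent sign entries. Then $\sigma=m$ and $w=\sqrt m$, so $\rho_{\log(ed)}\lesssim\sigma$. On the other hand, the standard bound $\mathbb E\|B\|\lesssim\sqrt m$ gives

$$\mathbb E\|B\|_*\ge\mathbb E\frac{m^2}{\|B\|}\gtrsim m^{3/2}\asymp\sigma\sqrt{\log k}.$$

The bound on $\Lambda_D$ follows from (C.1). □

## D Proof of Theorem 3.5

**Preliminary discussion.** The random split in Section A loses constant factors. For rank-one summands, we avoid it by weighting each coefficient with a matrix fitted to the other coefficients of the same monomial. For the lower bound, we build a nearly optimal pair in (2) from the moments of $S$.

**Lemma D.1.** *Let $U\succ0$, let $\beta>0$, and let $(x_a)$ be a finite family of nonzero vectors. One can assign to each set $E$ of indices a matrix $\Gamma_E\succeq U$ such that*

$$\operatorname{Tr}(\Gamma_E-U)\le\beta|E|\,\|U\|,\qquad\sum_{a\in E}\frac{x_ax_a^\top}{x_a^\top\Gamma_{E\setminus a}x_a}\preceq\Big(1+\frac1\beta\Big)U^{-1}.$$

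*Proof.* It suffices to treat $U=I$. The general case follows by using the vectors $U^{1/2}x_a$ and replacing $\Gamma_E$ by $U^{1/2}\Gamma_EU^{1/2}$.

Let $\Gamma_E$ maximise

$$f_E(\Gamma)=\beta\sum_{a\in E}\log(x_a^\top\Gamma x_a)+\log\det\Gamma-\operatorname{Tr}\Gamma$$

over $\Gamma\succ0$. This function is strictly concave and tends to $-\infty$ at the boundary and at infinity. Its maximiser is therefore unique and satisfies

$$\beta\sum_{a\in E}\frac{x_ax_a^\top}{x_a^\top\Gamma_Ex_a}+\Gamma_E^{-1}=I. \tag{D.1}$$

In particular, $\Gamma_E\succeq I$. Multiplying (D.1) by $\Gamma_E$ and taking traces gives $\operatorname{Tr}(\Gamma_E-I)=\beta|E|$.

Fix $a\in E$, and write $\Gamma=\Gamma_{E\setminus a}$, $\Gamma'=\Gamma_E$ and $t=x_a^\top\Gamma'x_a/x_a^\top\Gamma x_a$. Let $\lambda_i$ be the eigenvalues of $\Gamma^{-1}\Gamma'$. The optimality conditions and the concavity of $f_{E\setminus a}-\log\det$ give

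$$-\beta\Big(1-\frac1t\Big)=\big\langle\nabla f_{E\setminus a}(\Gamma')-\nabla f_{E\setminus a}(\Gamma),\,\Gamma'-\Gamma\big\rangle\le\langle\Gamma'^{-1}-\Gamma^{-1},\Gamma'-\Gamma\rangle=-\sum_i\frac{(\lambda_i-1)^2}{\lambda_i}.$$

We have $t\le\max_i\lambda_i$. If $t>1$, it follows that $(t-1)^2/t\le\beta(t-1)/t$. Hence $t\le1+\beta$ in all cases, and (D.1) gives the second claim. □

*Proof of Theorem 3.5(a).* Call a pair $a=(o,\text{a value of }Z_o)$ an *atom*. Let $\pi_a$ be its probability and $A_a=x_ay_a^\top$ its value, with $x_a\ne0$. We take $y_a=0$ if the value is zero.

Let $\psi=\sum_{I\subseteq[N]}\psi^I$ be the Hoeffding decomposition of a vector-valued function. Here $\psi^I$ depends only on $(Z_o)_{o\in I}$ and is centred in each of these variables. The degree of $\psi$ is the largest $|I|$ with $\psi^I\ne0$.

If $E$ consists of one atom for each $o\in I$, set

$$\psi_E=\psi^I(E)\prod_{a\in E}\sqrt{\pi_a}.$$

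For all other sets of atoms, set $\psi_E=0$. Then $\sum_E|\psi_E|^2=\|\psi\|_2^2$.

The term $\mathbb E\langle\chi^I,Z_o\psi^{I'}\rangle$ vanishes unless $I\setminus o=I'\setminus o$ and $o\in I\cup I'$. Therefore

$$\mathbb E\langle\chi,S\psi\rangle=\sum_F\sum_{a\in F}\Big[\sqrt{\pi_a}\langle\chi_F,A_a\psi_{F\setminus a}\rangle+\sqrt{\pi_a}\langle\chi_{F\setminus a},A_a\psi_F\rangle+\langle\chi_F,A_a\psi_F\rangle\Big]. \tag{D.2}$$

Suppose that $\chi$ and $\psi$ have degree at most $p$, and fix $U,V\succ0$. With $\Gamma_E$ from Lemma D.1,

$$2\sqrt{\pi_a}\langle\chi_F,A_a\psi_{F\setminus a}\rangle\le\frac{\langle\chi_F,x_a\rangle^2}{x_a^\top\Gamma_{F\setminus a}x_a}+\pi_a(x_a^\top\Gamma_{F\setminus a}x_a)\langle y_a,\psi_{F\setminus a}\rangle^2 .$$

After summation, the right-hand side is at most

$$(1+1/\beta)\sum_F\chi_F^\top U^{-1}\chi_F+\sum_E\psi_E^\top\Phi_2(\Gamma_E)\psi_E .$$

For $B\succeq0$ we have $\|\Phi_2(B)\|\le w^2\operatorname{Tr}B$. So for $|E|\le p$,

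$$\Phi_2(\Gamma_E)\preceq\Phi_2(U)+\beta pw^2\|U\|\,I .$$

The second term of (D.2) is treated in the same way, using the transposed atoms and $V$. The third is at most $pL\|\chi\|_2\|\psi\|_2$. If $z$ denotes the objective in (2) at $(U,V)$, we obtain

$$2\,\mathbb E\langle\chi,S\psi\rangle\le K\big(\|\chi\|_2^2+\|\psi\|_2^2\big),\qquad K=\Big(1+\frac1\beta\Big)z+\beta pw^2\max(\|U\|,\|V\|)+pL .$$

Multiplication by $S$ or $S^\top$ raises the degree by at most one. Both therefore have norm at most $K$ on functions of degree at most $p-1$. As in Section A, this gives $\|S\|_{(2p)}\le d^{1/2p}K$.

Finally, take a minimising sequence in (2), and add $\eta\mathfrak fI$ to both $U^{-1}$ and $V^{-1}$. This increases $z$ by at most $\eta\mathfrak f$ and ensures $\|U\|,\|V\|\le1/(\eta\mathfrak f)$. The choice $\beta=1/\eta$ proves (a). □

*Proof of Theorem 3.5(b).* Normalise so that $\sigma=1$. Then $w,L\to0$. Since $\mathfrak f\le2$, it suffices to consider a subsequence along which $\mathbb E\|S\|\to\lambda\le2$, and to show that $\limsup\mathfrak f\le\lambda$. Set

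$$H_o=\begin{pmatrix}0&Z_o\\Z_o^\top&0\end{pmatrix},\qquad H=\sum_oH_o,\qquad H_{-o}=H-H_o,$$

$$M_j=\mathbb EH^j,\qquad\Phi(B)=\sum_o\mathbb EH_oBH_o .$$

By Lemma E.4, $\mathbb E\|H\|^j\le\lambda^j+o(1)$ for each fixed $j$. By symmetrisation, every fixed moment of $\Xi=\|\sum_oH_o^2\|$ is bounded.

*Step 1: scalar concentration.* Let $\hat w^2=\sup_{|u|=|u'|=1}\sum_o(u^\top H_ou')^2$. Symmetrisation and contraction give

$$\mathbb E\hat w^2\lesssim w^2+L\,\mathbb E\|S\|\to0 .$$

Since $\hat w^2\le\Xi$, every fixed moment of $\hat w$ tends to zero.

Fix $a\ge1$ and unit vectors $u,u'$. Expand $u^\top(H^a-(H-H_o)^a)u'$ into words in $H$ and $H_o$, and sum the square of each word over $o$.

- A word with exactly one factor $H_o$ contributes at most $\hat w^2(1+\|H\|)^{2a}$.
- A word with at least two such factors contributes at most $L^2\,\Xi\,(1+\|H\|)^{2a}$, once $L\le1$.

The Efron–Stein inequality now shows that $\operatorname{Var}(u^\top H^au')\to0$, uniformly in $u,u'$. Also $\|H^a-H_{-o}^a\|\le aL(1+\|H\|)^{a-1}$. Hence

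$$\delta_a^2:=\sup_{o,u,u'}\mathbb E\big(u^\top(H_{-o}^a-M_a)u'\big)^2\to0 .$$

Trivially, $\delta_0=0$.

*Step 2: a recursion for the moments.* Fix $j\ge2$. Since $\mathbb EH_oH_{-o}^{j-1}=0$, telescoping gives

$$M_j=\sum_{a+b=j-2}\sum_o\mathbb E\big[H_oH_{-o}^aH_oH^b\big].$$

We make two replacements, testing against unit vectors $u,u'$.

First, replace $H_{-o}^a$ by $M_a$. The projection $\Pi_o$ onto the range of $H_o$ has rank at most two, and $H_o$ is independent of $H_{-o}$. The error is therefore at most

$$\Big(\sum_o\mathbb E|\Pi_o(H_{-o}^a-M_a)H_ou|^2\Big)^{1/2}\Big(\mathbb E\sum_o|H_oH^bu'|^2\Big)^{1/2}\le\sqrt2\,\delta_a\big(\mathbb E\,\Xi\|H\|^{2b}\big)^{1/2}\to0 .$$

Second, replace $\sum_oH_oM_aH_o$ by its mean $\Phi(M_a)$. The error tends to zero by Cauchy–Schwarz, because

$$\mathbb E\Big|\Big(\sum_oH_oM_aH_o-\Phi(M_a)\Big)u\Big|^2\le\sum_o\mathbb E|H_oM_aH_ou|^2\le L^2\|M_a\|^2 .$$

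Thus, in spectral norm,

$$M_j=\sum_{a+b=j-2}\Phi(M_a)M_b+o(1). \tag{D.3}$$

*Step 3: a feasible point.* Fix $z>\lambda$ and $n\ge1$, and let $G=\sum_{j=0}^{2n}M_j/z^{j+1}$. Since $1+t+\dots+t^{2n}\ge1/2$ for all real $t$, we have $G\succeq I/(2z)$.

We have $M_1=0$, and $\|\Phi(B)\|\le\|B\|$ for symmetric $B$. So (D.3) gives

$$zG-I=\Phi(G)G+\mathcal E,\qquad\limsup\|\mathcal E\|\le e_n:=\frac1{z^2}\sum_{a+b>2n-2}\Big(\frac\lambda z\Big)^{a+b}.$$

Multiplying by $G^{-1}$ on the right, we get $\|G^{-1}+\Phi(G)\|\le z+2z\|\mathcal E\|$.

Let $U$ and $V$ be the diagonal blocks of $G$. The diagonal blocks of $G^{-1}$ dominate $U^{-1}$ and $V^{-1}$. Those of $\Phi(G)$ equal $\Phi_1(V)$ and $\Phi_2(U)$. Therefore $\limsup\mathfrak f\le z+2ze_n$. Letting $n\to\infty$ and then $z\downarrow\lambda$ proves (b).

For the last statement of the theorem, apply (a) with $p=\lceil\log(ed)/\eta\rceil$, pass to the limit, and then let $\eta\to0$. □

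*Proof of Corollary 3.6.* Take $Z_o=\varepsilon_ox_{i_o}y_{j_o}^\top$. Then $L=\mathbf{xy}$ is admissible, and by homogeneity

$$(\sigma,w,\mathfrak f)=\sqrt N\,(\bar\sigma,\bar w,\bar{\mathfrak f}).$$

The first claim follows from (1) and Theorem 3.5(a), with $p=\lceil\log(ed)\rceil$ and $\eta^2=w\sqrt p/\mathfrak f$. The second follows from the last statement of that theorem. □

## E Low-level lemmas

The results in this section are known. For symmetrisation, contraction and the Efron–Stein inequality, see [21].

**Lemma E.1** ([16, 17]). *For $p\ge1$ and $t\in\mathbb R^N$,*

$$\|\langle\varepsilon,t\rangle\|_{L^p}\asymp\sup_{b\in\mathcal B_p}\langle b,t\rangle .$$

*For vectors $z_o$ in any normed space,*

$$\Big(\mathbb E\Big\|\sum_o\varepsilon_oz_o\Big\|^p\Big)^{1/p}\asymp\mathbb E\Big\|\sum_o\varepsilon_oz_o\Big\|+\sup_{b\in\mathcal B_p}\Big\|\sum_ob_oz_o\Big\| .$$

**Lemma E.2** (Bonami; see [18]). *If $\psi$ is a polynomial of degree at most $p$ in independent signs, with values in a Euclidean space, then $\mathbb E|\psi|^4\le9^p(\mathbb E|\psi|^2)^2$.*

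The vector case follows from the scalar case by applying Minkowski's inequality to the sum of the squared coordinates.

**Lemma E.3** (Talagrand's minoration; see [19, Theorem 5]). *Let $p\ge2$, and let $T\subset\mathbb R^N$ be finite with $|T|\ge e^p$. If $\|\langle\varepsilon,s-t\rangle\|_{L^p}\ge a$ for all distinct $s,t\in T$, then*

$$\mathbb E\max_{s,t\in T}\langle\varepsilon,s-t\rangle\gtrsim a .$$

**Lemma E.4** ([20]). *If $S$ is a sum of independent centred matrices of norm at most $L$, then for all $t>0$,*

$$\mathbb P\big(\|S\|\ge\mathbb E\|S\|+t\big)\le\exp\Big(-\frac{t^2}{2w^2+4L\,\mathbb E\|S\|+3Lt}\Big).$$

## F Discussion and open directions

- Theorem 3.2 reduces the problem to subspaces of dimension $k^2$, so it gives no reduction when $k^2\ge d$. Proposition 3.4 leaves open whether dimension $k$ suffices.
- For general independent summands, our two-sided formula averages parameters of the sample. Is there a version that involves only their laws, with constants independent of $k$?
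- Theorem 3.5 identifies the leading constant only when $L\log(ed)=o(\sigma)$. For isotropic unit features, this excludes $N\asymp d$, where we expect a free Poisson model to replace (2).

## References

[1] A. Ledent, R. Alves, Y. Lei and M. Kloft. Fine-grained generalisation analysis of inductive matrix completion. *NeurIPS*, 2021, with supplementary material.

[2] R. Latała. Some estimates of norms of random matrices. *Proc. Amer. Math. Soc.*, 133, 2005.

[3] A. S. Bandeira and R. van Handel. Sharp nonasymptotic bounds on the norm of random matrices with independent entries. *Ann. Probab.*, 44, 2016.

[4] R. Latała, R. van Handel and P. Youssef. The dimension-free structure of nonhomogeneous random matrices. *Invent. Math.*, 214, 2018.

[5] R. Latała and W. Świątkowski. Norms of randomized circulant matrices. *Electron. J. Probab.*, 27, 2022.

[6] R. Meller. Two-sided estimates for the spectral norm of matrices with independent entries. arXiv:2612.28522, 2026.

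[7] J. A. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*, 12, 2012.

[8] A. S. Bandeira. Ten lectures and forty-two open problems in the mathematics of data science. Lecture notes, 2015.

[9] A. S. Bandeira, M. T. Boedihardjo and R. van Handel. Matrix concentration inequalities and free probability. *Invent. Math.*, 234, 2023.

[10] A. S. Bandeira and M. T. Boedihardjo. The spectral norm of Gaussian matrices with correlated entries. arXiv:2104.02662, 2021.

[11] A. S. Bandeira, G. Cipolloni, D. Schröder and R. van Handel. Matrix concentration inequalities and free probability II. Preprint, 2024.

[12] T. Brailovskaya and R. van Handel. Universality and sharp matrix concentration inequalities. *Geom. Funct. Anal.*, 34, 2024.

[13] A. S. Bandeira, D. Kunisky, P. Nizić-Nikolac, L. Pesenti and R. Wang. Matrix concentration and equivalent operators on Fock spaces. arXiv:2610.01982, 2026.

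[14] F. Lehner. Computing norms of free operators with matrix coefficients. *Amer. J. Math.*, 121, 1999.

[15] R. Blume-Kohout. Hedged maximum likelihood quantum state estimation. *Phys. Rev. Lett.*, 105, 2010.

[16] P. Hitczenko. Domination inequality for martingale transforms of a Rademacher sequence. *Israel J. Math.*, 84, 1993.

[17] S. J. Dilworth and S. J. Montgomery-Smith. The distribution of vector-valued Rademacher series. *Ann. Probab.*, 21, 1993.

[18] R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

[19] R. Latała and T. Tkocz. A note on suprema of canonical processes based on random variables with regular moments. arXiv:1406.6584, 2014.

[20] T. Klein and E. Rio. Concentration around the mean for maxima of empirical processes. *Ann. Probab.*, 33, 2005.

[21] S. Boucheron, G. Lugosi and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.
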